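\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\up#1{^{(#1)}}
\def\upn{\up{n}}
\def\tf{\theta_{\mathrm f}}
\def\nul{{\mathcal N}}
\def\calK{{\mathcal K}}
\def\calG{{\mathcal G}}
\def\et{\qquad\text{and}\qquad}
\def\where{\qquad\text{where}\qquad}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp error constants for conjugate-gradient and\\ steepest-descent alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating projections between two closed affine subspaces can be accelerated by conjugate gradients or by steepest descent. When the Friedrichs angle $\tf$ and the largest principal angle $\theta_p$ satisfy $0<\tf<\theta_p$, the standard bounds on the relative distance to the limit are $2\kappa\rho^n$ and $\kappa\sigma^n$, where $\kappa=\sin\theta_p/\sin\tf$, $\rho=\frac{\kappa-1}{\kappa+1}$ and $\sigma=\frac{\kappa^2-1}{\kappa^2+1}$. We study how far the two prefactors can be lowered. For conjugate gradients, $2\kappa$ can be replaced by $4$, and the worst relative error is asymptotic to $C(\kappa)\rho^n$ as $n\to\infty$, with an explicit $C(\kappa)$ that increases from $2$ to $16/(3\sqrt3)$. The lower bound comes from finite-dimensional examples that depend on $n$. For a fixed problem and initial point, the sharp asymptotic constant is $\sqrt{2+2\rho^2}$ instead. A variant that uses the same projections and no knowledge of the angles has, for each fixed $\kappa$, the asymptotic worst-case constant $2$, the least possible for a Krylov method. For steepest descent, the best prefactor is at most $\sqrt2$ and equals $1+(1+o(1))\kappa^{-2}\log\kappa$ as $\kappa\to\infty$.
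\end{abstract}

\section{Introduction}

Consider a closed linear subspace $U$ and a closed affine subspace $W$, of direction $V$, in a real Hilbert space $H$. They need not intersect. Assume that the Friedrichs angle $\tf$ and the largest principal angle $\theta_p$ between $U$ and $V$ satisfy $0<\tf<\theta_p$. The set $M_{U,W}$ of points of $U$ nearest to $W$ is then nonempty. For an iteration that starts from $u\up0\in U$, we are interested in the norm of the error
$$e\upn:=u\upn-P_{M_{U,W}}u\up0,\qquad n\geq0.$$
For the alternating projections $u\up{n+1}=P_UP_Wu\upn$, the supremum of $\|e\upn\|/\|e\up0\|$ is known exactly. It is $\cos^{2n}\tf$ (see \cite{Kayalar} and \cite[\S5]{Thao}).

Thao \cite{Thao} obtains faster iterations by applying steepest descent (SD) and conjugate gradients (CG) to the functional $\Phi(u):=\frac12\|u-P_Wu\|^2$ on $U$. With
\begin{equation}\label{kappa}
\kappa:=\frac{\sin\theta_p}{\sin\tf},\qquad
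\rho:=\frac{\kappa-1}{\kappa+1},\qquad
\sigma:=\frac{\kappa^2-1}{\kappa^2+1},
\end{equation}
the estimates of \cite[\S6.4, \S7.5]{Thao} are
\begin{equation}\label{known}
\|e\upn\|\leq\kappa\,\sigma^n\|e\up0\|\quad\text{for SD}\et
\|e\upn\|\leq2\kappa\,\rho^n\|e\up0\|\quad\text{for CG}.
\end{equation}
The second one is also the textbook Euclidean bound for a positive definite system of condition number $\kappa^2$ \cite[\S3.2]{Polyak}. The rates $\sigma$ and $\rho$ are known to be optimal. What remains open to improvement is the prefactor, which is unbounded precisely in the regime where acceleration matters.

Our main result is that the worst value of $\|e\upn\|/\|e\up0\|$ for CG, over all problems with the given angles, is asymptotic to $C(\kappa)\rho^n$ as $n\to\infty$, where
\begin{equation}\label{C}
C(\kappa):=\min_{t>0}\frac{(1+t)(1+\rho^2t)}{\sqrt t}.
\end{equation}
The quotient increases with $\rho$. Its minimum is attained at $t=1$ if $\rho=0$ and at $t=1/3$ if $\rho=1$. Hence $C(\kappa)$ increases from $2$ to $16/(3\sqrt3)=3.079\ldots$ as $\kappa$ goes from $1$ to $\infty$. The approximation is accurate as soon as $\rho^n$ is small, uniformly in $\kappa$.

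The difficulty is that CG minimizes $\Phi$ and not $\|e\upn\|$, so that a good comparison polynomial does not directly bound the error. We deal with this by an identity that contains one free scalar parameter. One of its terms gives an upper bound, and the other shows how to build examples that reach it.

Section \ref{sec:measure} translates the question into one about spectral measures. Section \ref{sec:exact} proves the identity and derives an exact formula for the worst case of CG on any spectrum bounded away from $0$. Section \ref{sec:angles} shows that $2\kappa$ can be replaced by $4$ at every step, and establishes the constant \eqref{C}. Section \ref{sec:fixed} finds the smaller constant that applies when the problem is not allowed to depend on $n$. In Section \ref{sec:optimal}, we lower the asymptotic worst-case constant to its optimal value $2$ by changing the iteration, still without using the angles or the distance between $U$ and $W$. Section \ref{sec:SD} treats SD. The closest earlier results are discussed after the corresponding proofs.

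\section{From alternating projections to spectral measures}\label{sec:measure}

\subsection{Polynomial representation of the error}

We use the following facts from \cite[\S2, \S3.5, \S5.1]{Thao}. The operator $Q:=P_{V^\perp}|_U$ has norm $\sin\theta_p$ and reduced minimum modulus $\sin\tf$. The restriction $A$ of $Q^*Q$ to $\nul(Q)^\perp$ is therefore self-adjoint, and the extreme points of its spectrum are $\sin^2\tf$ and $\sin^2\theta_p$. For both methods, $e\upn\in\nul(Q)^\perp$,
$$r\upn:=u\upn-P_UP_Wu\upn=Ae\upn\et
\Phi(u\upn)=\min\Phi+\tfrac12\langle Ae\upn,e\upn\rangle.$$
An iteration that reaches $r\upn=0$ is continued as a constant sequence.

Let $\calK_n:=\operatorname{span}\{r\up0,\ldots,A^{n-1}r\up0\}$, and let $\Pi_n$ be the set of real polynomials $q$ of degree at most $n$ with $q(0)=1$. The errors of the points of $u\up0+\calK_n$ are the vectors $q(A)e\up0$ with $q\in\Pi_n$. If $\mu$ denotes the spectral measure of $A$ associated with $e\up0$, then $\|q(A)e\up0\|^2=\int q^2d\mu$.

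The $n$th CG iterate minimizes $\Phi$ on $u\up0+\calK_n$ \cite[\S7.1]{Thao}. Its error is thus $p(A)e\up0$, where $p$ minimizes $\int\lambda q^2d\mu$ over $\Pi_n$. We call $p$ the \emph{$n$th CG polynomial} of $\mu$. It is unique $\mu$-almost everywhere and is characterized in $\Pi_n$ by
\begin{equation}\label{orth}
\int\lambda\,p\,(q-p)\,d\mu=0,\qquad q\in\Pi_n.
\end{equation}
Equivalently, $\int\lambda^kp\,d\mu=0$ for $2\leq k\leq n+1$. For a compact set $\Sigma\subset(0,\infty)$, we define
$$\Gamma_n(\Sigma):=\sup_\mu\Big(\int p^2d\mu\Big)^{1/2},$$
where $\mu$ ranges over the probability measures on $\Sigma$ and $p$ is the $n$th CG polynomial of $\mu$.

\subsection{Realization of a measure by two subspaces}

\begin{proposition}\label{prop:real}
Let $0<\tf<\theta_p\leq\pi/2$. Every finite positive measure $\mu$ on $[\sin^2\tf,\sin^2\theta_p]$ is the spectral measure of $e\up0$ for some $(U,W,u\up0)$ with these angles. One can take $U\cap W$ empty or nonempty, and $H$ finite-dimensional if $\mu$ has finite support.
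\end{proposition}

\begin{proof}
Obtain $\nu$ from $\mu$ by adding a unit mass at each endpoint. In $H:=L^2(\nu)\oplus L^2(\nu)\oplus\mathbb R$, take
$$U:=\big\{(f,0,0):f\in L^2(\nu)\big\}\et
W:=\big\{(\sqrt{1-\lambda}\,f,\sqrt\lambda\,f,d):f\in L^2(\nu)\big\}$$
with $d\geq0$. Then $M_{U,W}=\{0\}$, the distance between $U$ and $W$ is $d$, and $A$ is the multiplication by $\lambda$ on $L^2(\nu)$. It suffices to choose $u\up0:=((d\mu/d\nu)^{1/2},0,0)$.
\end{proof}

The worst relative error of CG for given angles is therefore $\Gamma_n([\sin^2\tf,\sin^2\theta_p])$. Multiplying $A$ by a positive number changes the errors of neither CG nor SD. This quantity thus depends only on $n$ and $\kappa$, and we write it $\Gamma_n(\kappa)$.

\section{Exact worst case of the conjugate-gradient method}\label{sec:exact}

\subsection{Core identity}

For $0<s<\lambda$, let
\begin{equation}\label{psih}
\psi_s(\lambda):=\frac{2\sqrt{s(\lambda-s)}}{\lambda}\et
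h_s(\lambda):=\frac{\lambda}{2(\lambda-s)}.
\end{equation}

\begin{lemma}\label{lem:identity}
Let $p$ be the $n$th CG polynomial of $\mu$. For every $q\in\Pi_n$ and $0<s<\min\operatorname{supp}\mu$,
\begin{equation}\label{identity}
\int p^2d\mu=\int\frac{q^2-(q-p/h_s)^2}{\psi_s^2}\,d\mu.
\end{equation}
In particular, $\Gamma_n(\Sigma)\leq\max_\Sigma|q|/\psi_s$ whenever $0<s<\min\Sigma$.
\end{lemma}

\begin{proof}
Since $\psi_s^{-2}=h_s^2\,(\lambda-s)/s$, the integrand on the right is
$$\frac{\lambda-s}{s}\,(2h_s\,pq-p^2)=p^2+\frac1s\,\lambda\,p\,(q-p).$$
The last term has zero integral by \eqref{orth}.
\end{proof}

The upper bound is attained when, on the support of $\mu$, $|q|/\psi_s$ is maximal and $p=h_sq$. To arrange this, we need to prescribe $p$.

\subsection{Measures with a prescribed CG polynomial}

Given $0<\lambda_0<\cdots<\lambda_n$, Lagrange interpolation gives, for every polynomial $f$ of degree at most $n$,
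\begin{equation}\label{Lagrange}
f(0)=\sum_{j=0}^n(-1)^jL_j\,f(\lambda_j)\where
L_j:=\prod_{i\neq j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}.
\end{equation}

\begin{lemma}\label{lem:prescribe}
If $p\in\Pi_n$ and $(-1)^jp(\lambda_j)>0$ for all $j$, then $p$ is the $n$th CG polynomial of the measure with mass $L_j/(\lambda_j|p(\lambda_j)|)$ at each $\lambda_j$.
\end{lemma}

\begin{proof}
By \eqref{Lagrange}, the integral in \eqref{orth} equals $q(0)-p(0)=0$.
\end{proof}

\subsection{A formula for arbitrary spectra}

\begin{theorem}\label{theo:exact}
If the compact set $\Sigma\subset(0,\infty)$ has more than $n$ points, then
\begin{equation}\label{exact}
\frac1{\Gamma_n(\Sigma)}=
\inf_{\substack{\lambda_0<\cdots<\lambda_n\\ \lambda_j\in\Sigma}}\;
\max_{0<s<\lambda_0}\;\sum_{j=0}^nL_j\,\frac{2\sqrt{s(\lambda_j-s)}}{\lambda_j}.
\end{equation}
\end{theorem}

\begin{proof}
We first reduce to measures with $n+1$ atoms. Let $p$ be the $n$th CG polynomial of a probability measure $\mu$ on $\Sigma$. By Carath\'eodory's theorem, a finitely supported probability measure on $\Sigma$ gives the same integrals as $\mu$ to $p^2,\lambda^2p,\ldots,\lambda^{n+1}p$. Among the positive measures $\nu$ on this finite support, maximize $\int p^2d\nu$ subject to $\int d\nu=1$ and $\int\lambda^kp\,d\nu=0$ for $2\leq k\leq n+1$. This linear program has an optimal solution with at most $n+1$ atoms, and $p$ is still its CG polynomial. With fewer than $n+1$ atoms, the error is zero. Hence $\Gamma_n(\Sigma)$ is the supremum of $\Gamma_n(\{\lambda_0,\ldots,\lambda_n\})$ over the subsets of $\Sigma$ with $n+1$ points.

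Fix such a subset and let $F(s):=\sum_jL_j\psi_s(\lambda_j)$. Its derivative tends to $+\infty$ at $0$ and to $-\infty$ at $\lambda_0$, so $F$ has a maximizer $s\in(0,\lambda_0)$. As $\partial_s\psi_s=\psi_s(1-h_s)/s$, the equation $F'(s)=0$ reads
\begin{equation}\label{stationary}
\sum_jL_j\,h_s(\lambda_j)\psi_s(\lambda_j)=F(s).
\end{equation}
Define $q$ and $p$, of degree at most $n$, by
$$q(\lambda_j)=(-1)^j\psi_s(\lambda_j)/F(s)\et p(\lambda_j)=h_s(\lambda_j)\,q(\lambda_j).$$
Both belong to $\Pi_n$ by \eqref{Lagrange} and \eqref{stationary}. With this $q$, Lemma \ref{lem:identity} gives $\Gamma_n(\{\lambda_0,\ldots,\lambda_n\})\leq1/F(s)$. By \eqref{identity}, equality holds for the measure that Lemma \ref{lem:prescribe} associates with $p$.
\end{proof}

Hestenes and Stiefel \cite[Theorem 6:3]{HS} proved that the Euclidean error of CG decreases at each step for a finite positive definite system. With the above reduction, this gives
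\begin{equation}\label{monotone}
\Gamma_n(\Sigma)\leq1.
\end{equation}

\subsection{Prior work}

For the energy norm $\langle Ae,e\rangle^{1/2}$, which CG minimizes, Greenbaum \cite{Greenbaum} showed that the worst relative error is the largest value of $1/\sum_jL_j$ over the sets of $n+1$ eigenvalues. The use of Lagrange weights to build extremal initial vectors, as in Lemma \ref{lem:prescribe}, comes from that work and from Meinardus \cite{Meinardus}. Formula \eqref{exact} is the counterpart for the norm of $H$. Its new ingredient is the weight $\psi_s$ with the maximization over $s$.

\section{Worst case under given angles}\label{sec:angles}

We now evaluate $\Gamma_n(\kappa)$.

\begin{theorem}\label{theo:main}
Let $\kappa>1$, $n\geq1$ and $\eta:=\rho^n\big(1+n(1-\rho^2)\big)$.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_n(\kappa)\leq2(1+\rho)\,\rho^n$.
\item If $\eta\leq1/100$, then
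$$(1-11\eta)\,C(\kappa)\rho^n\;\leq\;\Gamma_n(\kappa)\;\leq\;(1+8\eta)\,C(\kappa)\rho^n.$$
\end{enumerate}
\end{theorem}

Since $1-\rho^2\leq2\log(1/\rho)$, we have $\eta\leq\rho^n(1+2\log\rho^{-n})$. The accuracy in \emph{(ii)} is thus controlled by $\rho^n$ alone.

\subsection{Change of variables}\label{subsec:variables}

By scaling, we work on $\Lambda:=[(1-\rho)^2,(1+\rho)^2]$, whose endpoints have ratio $\kappa^2$. We introduce two variables $z$ and $\zeta$ by
\begin{equation}\label{variables}
z=\frac{\zeta+\rho}{1+\rho\zeta}\et
\lambda=(1-\rho z)(1-\rho/z)=\frac{(1-\rho^2)^2}{(1+\rho\zeta)(1+\rho/\zeta)}.
\end{equation}
When $z=e^{i\phi}$ and $\phi$ goes from $0$ to $\pi$, $\lambda=|1-\rho z|^2$ increases through $\Lambda$, and $\zeta$ moves from $1$ to $-1$ on the unit circle. The value $\lambda=0$ corresponds to $z=\rho$ and $\zeta=0$. Inverting $z$ amounts to inverting $\zeta$. A real linear combination of $z^{-n},\ldots,z^n$ that is invariant under this inversion is a real polynomial in $\lambda$ of degree at most $n$.

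\subsection{Bound valid at every step}

We prove \emph{(i)}. If $\rho^2>n/(n+1)$, then $\rho^n>e^{-1/2}>1/2$ and the claim follows from \eqref{monotone}. Assume that $\rho^2\leq n/(n+1)$, so that $z^n(1-\rho z)$ increases on $[0,\rho]$. The polynomial
$$R(\lambda):=z^n(1-\rho z)+z^{-n}(1-\rho/z)$$
has degree $n+1$, and satisfies $R(0)=\rho^n(1-\rho^2)$ and $|R(\lambda)|\leq2\sqrt\lambda$ on $\Lambda$. The function $z^{n+1}R=z-\rho+z^{2n+1}(1-\rho z)$ changes sign between $0$ and $\rho$, so it has a zero $z_*\in(0,\rho)$. The corresponding zero of $R$ is $\lambda=-\ell$, where
$$\ell=(1-\rho z_*)(\rho/z_*-1)=z_*^{2n}(1-\rho z_*)^2\in\big(0,R(0)^2\big].$$
Hence
$$q(\lambda):=\frac{\ell\,R(\lambda)}{R(0)(\lambda+\ell)}$$
belongs to $\Pi_n$, and $\sqrt\lambda\,|q(\lambda)|\leq2\ell/R(0)\leq2R(0)$ on $\Lambda$. For a probability measure $\mu$ on $\Lambda$ with CG polynomial $p$, we obtain
$$(1-\rho)^2\int p^2d\mu\leq\int\lambda p^2d\mu\leq\int\lambda q^2d\mu\leq4\rho^{2n}(1-\rho^2)^2.$$
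This is \emph{(i)}.

\subsection{Sharp constant}

We now assume that $\eta\leq1/100$ and write $C=C(\kappa)$.

\subsubsection{Choice of the parameter}

Let $t$ be the minimizer in \eqref{C} and $x:=\rho t$. Differentiation gives
\begin{equation}\label{x}
3\rho x^2+(1+\rho^2)x-\rho=0.
\end{equation}
The left side increases for $x>0$ and is positive at both $\rho$ and $1/3$. Thus $0<x<\min(\rho,1/3)$. Let $N:=(1+\rho x)(1+\rho/x)$. Then $C=N\sqrt{x/\rho}$, and \eqref{x} is equivalent to $xN=2\rho(1-x^2)$.

We take $s:=(1-\rho^2)^2/N$. For $|\zeta|=1$, it follows from \eqref{variables} that
$$\frac s\lambda=\frac{|1+\rho\zeta|^2}{N}\et
1-\frac s\lambda=\frac{\rho\,|1-x\zeta|^2}{xN}.$$
In particular, $0<s<\min\Lambda$. With $D_\xi(\zeta):=(1+\rho\zeta)(1-\xi\zeta)$, the functions \eqref{psih} become
\begin{equation}\label{circle}
\psi_s=\frac{2|D_x|}{C}\et
h_s=\frac{1-x^2}{|1-x\zeta|^2}=\re\frac{D_{-x}}{D_x}\geq\frac12.
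\end{equation}
The following lemma, proved in Appendix \ref{app}, supplies the two polynomials needed in \eqref{identity}.

\begin{lemma}\label{lem:poly}
For $\xi=\pm x$, there is a real polynomial $f_\xi$ of degree at most $n$ such that
$$|\rho^nf_\xi(0)-1|\leq4\eta\et
\big|f_\xi(\lambda)-2\re\big(z^{-n}D_\xi(\zeta)\big)\big|\leq6\eta\,|D_x(\zeta)|,\quad|z|=1.$$
\end{lemma}

We set $q:=f_x/f_x(0)$ and $p:=f_{-x}/f_{-x}(0)$. Both are in $\Pi_n$.

\subsubsection{Upper bound}

On $\Lambda$, we have $|f_x|\leq2(1+3\eta)|D_x|$. Lemma \ref{lem:identity} and \eqref{circle} give
$$\Gamma_n(\kappa)\leq\frac{1+3\eta}{1-4\eta}\,C\rho^n\leq(1+8\eta)\,C\rho^n.$$

\subsubsection{Construction of the matching example}

Both factors of $D_x$ have positive real part on the unit circle. Hence $D_x$ has a continuous argument there that vanishes at $\zeta=\pm1$. As $\phi$ goes from $0$ to $\pi$, the function $n\phi-\arg D_x$ goes from $0$ to $n\pi$. For $0\leq j\leq n$, let $\phi_j$ be the first point where it equals $j\pi$. This defines nodes $\lambda_0<\cdots<\lambda_n$ in $\Lambda$. At $\lambda_j$, we have $z^{-n}D_x=(-1)^j|D_x|$, and therefore $\re(z^{-n}D_{-x})=(-1)^j|D_x|\,h_s$ by \eqref{circle}. Since $h_s\geq1/2$, Lemma \ref{lem:poly} gives at this node
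\begin{equation}\label{nodes}
\Big|\frac{(-1)^jf_x}{2|D_x|}-1\Big|\leq3\eta\et
\Big|\frac{(-1)^jf_{-x}}{2|D_x|\,h_s}-1\Big|\leq6\eta.
\end{equation}
In particular, $(-1)^jp(\lambda_j)>0$. Let $\mu$ be the measure of Lemma \ref{lem:prescribe}, normalized to mass $1$. Its $n$th CG polynomial is $p$. At every node, \eqref{nodes} and the estimate of $f_{\pm x}(0)$ imply that
$$\frac{|q|}{\psi_s}\geq\frac{1-3\eta}{1+4\eta}\,C\rho^n\et
\frac{(1-6\eta)(1-4\eta)}{(1+3\eta)(1+4\eta)}\leq\frac{p}{h_sq}\leq\frac{(1+6\eta)(1+4\eta)}{(1-3\eta)(1-4\eta)}.$$
Thus $|1-p/(h_sq)|\leq19\eta$. Inserting these bounds in \eqref{identity}, we find
$$\Big(\int p^2d\mu\Big)^{1/2}\geq(1-7\eta)\sqrt{1-361\eta^2}\;C\rho^n\geq(1-11\eta)\,C\rho^n.$$
The proof of Theorem \ref{theo:main} is complete.

\subsection{Application to alternating projections}

Theorem \ref{theo:main} and Proposition \ref{prop:real} give the following statement.

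\begin{proposition}
Let $0<\tf<\theta_p\leq\pi/2$. The CG version of alternating projections satisfies
$$\|e\upn\|\leq\frac{4\sin\theta_p}{\sin\theta_p+\sin\tf}\,\rho^n\|e\up0\|,\qquad n\geq0.$$
There are finite-dimensional problems with these angles, one for each $n$, such that $\|e\upn\|/\|e\up0\|\sim C(\kappa)\rho^n$. They can be chosen consistent or inconsistent. Hence no absolute constant below $16/(3\sqrt3)$ can replace $2\kappa$ in \eqref{known}.
\end{proposition}

For $\kappa=100$, the prefactor $200$ of \eqref{known} becomes less than $3.97$, and $C(\kappa)\approx3.05$. The correction term in the upper bound of Theorem \ref{theo:main}\emph{(ii)} cannot simply be dropped. For $\kappa=3/2$ and the nodes $0.64$, $1.05$, $1.44$, numerical evaluation of the maximum in \eqref{exact} gives $11.992$. Thus $\Gamma_2(\kappa)>2.08\rho^2$, whereas $C(\kappa)\approx2.075$.

\subsection{Prior work}

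The factor $2\kappa$ arises when the energy estimate of Meinardus \cite{Meinardus} and Daniel \cite{Daniel} is converted by equivalence of norms. Chen and Persson \cite{Chen} recently compared the Lanczos method, which includes CG, with the best Krylov approximation of the same instance. Their factor for the Euclidean norm is of order $\kappa$ in our notation, and they show it to be optimal for the class of matrix functions they treat. Combined with the Chebyshev bound, it still gives a prefactor of order $\kappa$.

A bounded prefactor can be extracted from classical material. Indeed, the polynomial behind the estimate $\|Qe\up k\|\leq\|Q\|\,\|e\up0\|/(2k+1)$ (see \cite{Nemirovsky,Polyak}) can be multiplied by a Chebyshev polynomial of degree $n-k$. With $k\approx\kappa/2$, this gives a prefactor of about $2e\approx5.44$ for large $\kappa$. We know of no earlier determination of the sharp constant. The functions $\re(z^{-n}D)$ are the classical device of Bernstein and Szeg\H{o} for weighted extremal polynomials \cite{Achieser,Szego}.

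\section{Asymptotic error for a fixed initial iterate}\label{sec:fixed}

The examples of Section \ref{sec:angles} vary with $n$. The next result shows that they must, since its constant is less than $2$.

\begin{theorem}\label{theo:fixed}
Let $0<\tf<\theta_p$. For every fixed $(U,W,u\up0)$ with these angles, the CG errors are such that $\rho^{-n}\|e\upn\|$ converges, and
$$\lim_{n\to\infty}\rho^{-n}\|e\upn\|\leq\sqrt{2+2\rho^2}\;\|e\up0\|.$$
Equality holds for some problem with these angles and $e\up0\neq0$.
\end{theorem}

We keep the variables of Section \ref{subsec:variables}. Let $\omega$ be the distribution of $\lambda$ when $\zeta$ is uniform on the unit circle, and let $\calG(f):=\exp\int\log f\,d\omega$. By \eqref{variables},
\begin{equation}\label{omega}
d\omega=\frac{1-\rho^2}{\lambda}\,\frac{d\phi}\pi,\qquad
\calG(\lambda)=(1-\rho^2)^2,\qquad
\int\frac{d\omega}{\lambda}=\frac{1+\rho^2}{(1-\rho^2)^2}.
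\end{equation}
We need Szeg\H{o}'s asymptotic formula at the exterior point $0$. See \cite[Theorem 12.1.2]{Szego}, and \cite[\S13.3]{Simon} for measures with a singular part.

\begin{theorem}[Szeg\H{o}]
Let $\nu$ be a finite positive measure on $\Lambda$ with absolutely continuous part $f\,d\phi/\pi$, where $\log f$ is integrable in $\phi$. Its orthonormal polynomials $\pi_n$ satisfy $\rho^{2n}\pi_n(0)^2\to1/(2\calG(f))$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{theo:fixed}]
Write $\nu'$ for the density, with respect to $\omega$, of the absolutely continuous part of $\nu$. By \eqref{omega}, $\calG(\nu')=(1-\rho^2)\calG(f)$. Since $\min_{q\in\Pi_n}\int q^2d\nu=1/\sum_{k\leq n}\pi_k(0)^2$, Szeg\H{o}'s formula gives
\begin{equation}\label{Christoffel}
\lim_{n\to\infty}\rho^{-2n}\min_{q\in\Pi_n}\int q^2d\nu=2\calG(\nu').
\end{equation}
This also holds when $\calG(\nu')=0$, by comparison with $\nu+\epsilon\omega$ as $\epsilon\to0$.

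Let $p_n$ be the CG polynomials of the spectral measure $\mu$. For $|t|<\min\Lambda$, apply \eqref{Christoffel} to $\nu=(\lambda+t)\mu$. The limit is $S(t):=2\calG(\lambda+t)\calG(\mu')$. The polynomial $p_n$ is a competitor for every $t$ and is the minimizer for $t=0$. By subtraction,
$$t\,\rho^{-2n}\int p_n^2\,d\mu\geq S(t)-S(0)+o(1),\qquad n\to\infty.$$
Divide by $t$, let $n\to\infty$, and then let $t\to0$ from each side. With \eqref{omega}, this gives
$$\lim_{n\to\infty}\rho^{-2n}\|e\upn\|^2=S'(0)=2(1+\rho^2)\,\calG(\mu').$$
By Jensen's inequality, $\calG(\mu')\leq\mu(\Lambda)=\|e\up0\|^2$. Equality holds for $\mu=\omega$, which Proposition \ref{prop:real} realizes after scaling.
\end{proof}

\section{An asymptotically optimal iteration without knowledge of the angles}\label{sec:optimal}

\subsection{Lower bound for Krylov methods}

Let $T_n$ be the Chebyshev polynomial of degree $n$. Take for $\lambda_0,\ldots,\lambda_n$ its extremal points transplanted to $\Lambda$, and put the mass $L_j$ at $\lambda_j$. By \eqref{Lagrange}, $\sum_jL_j=(\rho^n+\rho^{-n})/2$. By \eqref{Lagrange} and the Cauchy--Schwarz inequality, $1\leq(\sum_jL_j)\int q^2d\mu$ for all $q\in\Pi_n$. For this problem, every point of $u\up0+\calK_n$ thus has a relative error of at least
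\begin{equation}\label{Chebyshev}
\frac{2\rho^n}{1+\rho^{2n}}.
\end{equation}
This bound is classical \cite{Meinardus,Nemirovsky}. Chebyshev iteration meets it, but needs the two angles. Craig's minimal-error method \cite{Craig} meets it without the angles, but assumes that $U\cap W\neq\emptyset$. CG needs neither, and by Theorem \ref{theo:main} it asymptotically loses the factor $C(\kappa)/2>1$. We show that this loss can be avoided.

\subsection{Definition of the iteration}

Run $n\geq2$ steps of CG and suppose that $r\upn\neq0$. By \eqref{orth}, the CG polynomial is the $n$th orthogonal polynomial of $\lambda^2\mu$. Its $n$ zeros, the Ritz values, are simple and lie in the interior of the convex hull of $\operatorname{supp}\mu$. Let $[m-d,m+d]$ be the smallest interval that contains them, and let
$$y(\lambda):=\frac{m-\lambda}{d},\qquad\delta:=n^{-5/4},\qquad
\hat q(\lambda):=\frac{T_n(e^{-\delta}y(\lambda))}{T_n(e^{-\delta}y(0))}.$$
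If $y(0)>e^\delta$, we define
\begin{equation}\label{uhat}
\hat u\upn:=u\up0+g(A)r\up0\where g(\lambda):=\big(\hat q(\lambda)-1\big)/\lambda.
\end{equation}
In all other cases, $\hat u\upn$ is the CG iterate.

The CG coefficients determine the tridiagonal matrix of the compression of $A$ to $\calK_n$. This matrix gives both the Ritz values and the coordinates of $g(A)r\up0$ in the basis $r\up0,\ldots,r\up{n-1}$. If these residuals are stored, \eqref{uhat} requires no further projection. Since $\hat u\upn-u\up0$ lies in $\calK_n$ and is determined by $Q$ and $r\up0$, the scheme is an admissible iteration in the sense of \cite[\S3.1]{Thao}.

\subsection{Linear convergence}

\begin{theorem}\label{theo:optimal}
Fix $\kappa>1$. As $n\to\infty$, uniformly over all $(U,W,u\up0)$ with $\sin\theta_p/\sin\tf=\kappa$,
$$\|\hat u\upn-P_{M_{U,W}}u\up0\|\leq\big(2+O_\kappa(n^{-1/4})\big)\,\rho^n\|e\up0\|.$$
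\end{theorem}

\begin{proof}
We may assume that $r\upn\neq0$. For $t>0$, the function $G(t):=\operatorname{arccosh}(e^t)$ satisfies
\begin{equation}\label{G}
\tfrac12e^{kG(t)}\leq T_k(e^t)\leq e^{kG(t)},\qquad
e^{G(t)}\leq2e^t,\qquad
G'(t)=\frac1{\sqrt{1-e^{-2t}}}\geq\max\Big(1,\frac1{\sqrt{2t}}\Big).
\end{equation}
Let $t_*:=\log(1/\sigma)$, so that $e^{-G(t_*)}=\rho$, and let $\beta:=1/(\kappa^2+1)$. We take $n$ large enough that $\delta<t_*$ and $n\beta\geq2$. The number $\rho_n:=e^{-G(t_*-\delta)}$ satisfies $\rho_n^n=(1+O_\kappa(n\delta))\rho^n$.

We first bound the denominator of $\hat q$. Let $[a,b]:=[\sin^2\tf,\sin^2\theta_p]$. Both $y(a)$ and $-y(b)$ exceed $1$, and we write $e^\ell$ for the larger of the two. As $b=\kappa^2a$,
$$(\kappa^2-1)\,y(0)=\kappa^2y(a)-y(b)\geq\kappa^2+e^\ell\geq(\kappa^2+1)\,e^{\beta\ell},$$
where the last step is the weighted arithmetic--geometric mean inequality. Hence $y(0)\geq e^{t_*+\beta\ell}>e^\delta$, and the error of $\hat u\upn$ is $\hat q(A)e\up0$. By \eqref{G},
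\begin{equation}\label{denominator}
T_n(e^{-\delta}y(0))\geq\tfrac12\,\rho_n^{-n}e^{n\beta\ell}.
\end{equation}
In particular, $\hat q^2\leq4\rho_n^{2n}$ wherever $|y|\leq e^\delta$.

At the other points of $[a,b]$, we have $|y|=e^t$ with $\delta<t\leq\ell$. There, \eqref{G} gives
$$|T_n(e^{-\delta}y)|\leq e^{nG(t)-n\delta/\sqrt{2\ell}}\leq4\,e^{\ell-n\delta/\sqrt{2\ell}}\,|T_{n-1}(y)|.$$
Moreover,
$$2(n\beta-1)\ell+\frac{2n\delta}{\sqrt{2\ell}}\geq n\Big(\beta\ell+\frac\delta{\sqrt\ell}\Big)\geq n\beta^{1/3}\delta^{2/3}=\beta^{1/3}n^{1/6}.$$
Together with \eqref{denominator}, this shows that on all of $[a,b]$,
\begin{equation}\label{qhat}
\hat q^2\leq4\rho_n^{2n}\Big(1+16\,e^{-\beta^{1/3}n^{1/6}}\,T_{n-1}(y)^2\Big).
\end{equation}
The Gauss quadrature of $\lambda^2\mu$ has positive weights and is exact up to degree $2n-1$. Its nodes are the Ritz values, where $|T_{n-1}(y)|\leq1$. Thus $\int T_{n-1}(y)^2\lambda^2d\mu\leq\int\lambda^2d\mu$, and so $\int T_{n-1}(y)^2d\mu\leq\kappa^4\|e\up0\|^2$. Integrating \eqref{qhat} proves the theorem.
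\end{proof}

\subsection{Prior work}

Running Chebyshev iteration on an interval estimated from the iterates is an established idea \cite{Manteuffel,Golub}. Theorem \ref{theo:optimal} adds a worst-case guarantee that matches \eqref{Chebyshev} asymptotically, including when the estimated interval misses part of the spectrum. It does not say that \eqref{uhat} beats CG on every problem.

\section{Steepest descent}\label{sec:SD}

Let $K(\kappa)$ be the smallest constant such that the SD errors satisfy $\|e\upn\|\leq K(\kappa)\,\sigma^n\|e\up0\|$ for all $n\geq0$ and all problems with $\sin\theta_p/\sin\tf=\kappa$.

\begin{theorem}\label{theo:SD}
For all $\kappa>1$, $K(\kappa)\leq\sqrt2$. As $\kappa\to\infty$,
$$K(\kappa)=1+\big(1+o(1)\big)\frac{\log\kappa}{\kappa^2}.$$
\end{theorem}

We scale $A$ so that its spectrum lies in $[a,1]$, with $a:=\kappa^{-2}$ and $\sigma=(1-a)/(1+a)$. The iteration is
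$$e\up{k+1}=e\up k-\alpha_kr\up k\where\alpha_k:=\frac{\|r\up k\|^2}{\langle Ar\up k,r\up k\rangle}\geq1.$$

\subsection{Uniform bound}

Let $E_k:=\langle Ae\up k,e\up k\rangle$. Then $E_{k+1}=E_k-\alpha_k\|r\up k\|^2$, and $E_{k+1}\leq\sigma^2E_k$ by the Kantorovich inequality \cite[\S XV.1]{Kantorovich}. Expanding $\|e\up{k+1}\|^2$ gives
\begin{equation}\label{decrease}
\|e\up k\|^2-\|e\up{k+1}\|^2=\alpha_k(E_k+E_{k+1}).
\end{equation}
Fix $n\geq1$ with $e\upn\neq0$, and normalize so that $\|e\upn\|=\sigma^n$. We need a lower bound on $\|e\up0\|$. Since $E_n\geq a\sigma^{2n}$, we have $E_k\geq a\sigma^{2k}$ for all $k\leq n$. Summing \eqref{decrease} and using $\alpha_0\geq1$, we get
\begin{equation}\label{sum}
\|e\up0\|^2\geq\sigma^{2n}+(E_0-a)+a(1+\sigma^2)\sum_{k<n}\alpha_k\sigma^{2k}.
\end{equation}
Now $\alpha_k\geq1$ and $a(1+\sigma^2)/(1-\sigma^2)=(1+a^2)/2\geq1/2$. Hence $\|e\up0\|^2\geq1/2$, which proves that $K(\kappa)\leq\sqrt2$.

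\subsection{Upper bound for large $\kappa$}

We refine \eqref{sum} by showing that the steps cannot stay much below $2$ on average. Consecutive residuals are orthogonal, so $\langle(I-A)r\up k,r\up{k+1}\rangle=\|r\up{k+1}\|^2/\alpha_k$. The Cauchy--Schwarz inequality for the nonnegative operator $I-A$ then gives
$$\frac{\|r\up{k+1}\|^2}{\|r\up k\|^2}\leq\alpha_k(\alpha_k-1)\,\frac{\alpha_{k+1}-1}{\alpha_{k+1}},\qquad k<n.$$
Multiplying these inequalities and using $t\leq e^{t-1}$, we obtain
$$\frac{\|r\up j\|}{\|r\up0\|}\leq\alpha_0\prod_{k=1}^{j-1}(\alpha_k-1)\leq\exp\Big(1+\sum_{k<j}(\alpha_k-2)\Big),\qquad1\leq j\leq n.$$
Since $\|r\up j\|^2\geq aE_j\geq a^2\sigma^{2j}$ and $\|r\up0\|^2\leq E_0$, it follows that
$$\sum_{k<j}(\alpha_k-2-\log\sigma)\geq-B\where B:=1+\tfrac12\log(E_0/a^2)>0.$$
The weights $\sigma^{2k}$ decrease from $1$, so summation by parts gives $\sum_{k<n}(\alpha_k-2-\log\sigma)\sigma^{2k}\geq-B$. Let $a$ be small enough that $2+\log\sigma>0$. Then \eqref{sum} and the inequality $E_0-a\geq a\log(E_0/a)$ yield
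$$\|e\up0\|^2\geq1+\tfrac12\log\sigma+(E_0-a)-2aB\geq1+\tfrac12\log\sigma-2a-a\log(1/a).$$
As $\log\sigma=O(a)$, we conclude that $K(\kappa)\leq1+\frac a2\log\frac1a+O(a)$.

\subsection{Matching example}

Fix $c,\epsilon\in(0,1)$ and let $\tau:=(1-c)/(1+c)$. The constants in this subsection may depend on $c$ and $\epsilon$, but not on $a$. For small $a$, take
$$A=\operatorname{diag}(a,c,1)\et e\up0=(1,\sqrt a/c,\sqrt a).$$
This is realized by Proposition \ref{prop:real}, and $\|e\up0\|=1+O(a)$. With $r\up k=(r_1,r_2,r_3)$, let
$$y_k:=\log(r_3^2/r_2^2)\et v_k:=r_1^2/(r_2^2+r_3^2).$$
Thus $y_0=0$ and $v_0=a/2$. The quantities $\alpha_k$, $y_{k+1}$ and $v_{k+1}/v_k$ are given by smooth functions of $(y_k,v_k,a)$ near the origin. When $v_k=0$, the orthogonality of consecutive residuals gives $y_{k+1}=-y_k$. At the origin, the other two functions take the values $\alpha_k=2/(1+c)=1+\tau$ and $v_{k+1}/v_k=\tau^{-2}$. Hence there are $M,\delta>0$ such that, whenever $|y_k|,v_k,a\leq\delta$,
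\begin{equation}\label{local}
|y_{k+1}|\leq|y_k|+Mv_k,\qquad
R_-\leq\frac{v_{k+1}}{v_k}\leq R_+,\qquad
2-\alpha_k\geq(1-\epsilon)(1-\tau),
\end{equation}
where $R_\pm:=\tau^{-2(1\pm\epsilon)}>1$. Let $M':=M/(R_--1)$ and $v_*:=\delta/\max(1,M')$. Under \eqref{local}, the inequality $|y_k|\leq M'v_k$ passes from $k$ to $k+1$. By induction, \eqref{local} holds for all $k<n$, where $n$ is the first index with $v_n>v_*$. This index satisfies $n\geq\log(2v_*/a)/\log R_+$.

The first coordinate of $e\upn$ is $\prod_{k<n}(1-a\alpha_k)$, and $(1-a\alpha_k)/\sigma\geq1+a(2-\alpha_k)-4a^2$. Therefore,
$$K(\kappa)\geq\frac{\|e\upn\|}{\sigma^n\|e\up0\|}\geq1+\frac{(1-\epsilon)(1-\tau)}{(1+\epsilon)\log(1/\tau)}\cdot\frac a2\log\frac1a-O(a).$$
The coefficient of $\frac a2\log\frac1a=\kappa^{-2}\log\kappa$ tends to $1$ as $c,\epsilon\to0$. This proves Theorem \ref{theo:SD}.

\subsection{Prior work}

Identity \eqref{decrease} is the one-step case of an identity of Hestenes and Stiefel \cite[Theorem 6:3]{HS}. The two-cycle $y_{k+1}=-y_k$, which shows that $\sigma$ cannot be lowered, is central to Akaike's analysis \cite{Akaike}. Our example follows the two-cycle of the eigenvalues $c$ and $1$, whose steps are too short for the eigenvalue $a$.

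\section{Conclusion}

Neither estimate in \eqref{known} needs a prefactor that grows with $\kappa$. For steepest descent, the best prefactor tends to $1$, with a correction asymptotic to $\kappa^{-2}\log\kappa$. For conjugate gradients, the sharp asymptotic constant is $\sqrt{2+2\rho^2}$ for a fixed problem and $C(\kappa)$ in the worst case. The optimal worst-case constant $2$ of Krylov methods lies strictly between these two values, and it is reached asymptotically by an admissible iteration that uses neither the angles nor consistency. Since the proofs involve only the spectral measure, the results apply equally to the Euclidean error for positive definite systems of condition number $\kappa^2$.

We have not determined the smallest absolute CG prefactor that is valid for all $n$ and $\kappa$ at once. It lies between $16/(3\sqrt3)$ and $4$, and \eqref{exact} expresses it as an explicit extremal problem.

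\appendix

\section{Proof of Lemma \ref{lem:poly}}\label{app}

As a function of $\zeta$, $z^n$ is analytic on the closed unit disc and has modulus $1$ on its boundary. Its Taylor coefficients $b_k$ therefore satisfy $|b_k|\leq1$. The first two are $b_0=\rho^n$ and $b_1=n\rho^{n-1}(1-\rho^2)$, so that $\eta=b_0+\rho b_1$. Let $c:=(1+\rho\xi)b_0-\xi b_1$ and
\begin{equation}\label{f}
f_\xi:=z^{-n}D_\xi(\zeta)+z^nD_\xi(1/\zeta)-(1+\rho\zeta)(1+\rho/\zeta)\big(c-\xi b_0(\zeta+1/\zeta)\big).
\end{equation}
This is a real rational function of $z$, invariant under $z\mapsto1/z$. Its only possible poles are $0$ and $\infty$, of order at most $n$, and the points $\rho$ and $1/\rho$.

The last two terms of \eqref{f} add up to $(1+\rho/\zeta)$ times
$$z^n(1-\xi/\zeta)-(1+\rho\zeta)\big(c-\xi b_0(\zeta+1/\zeta)\big).$$
In the expansion of this expression at $\zeta=0$, the coefficients of $\zeta^{-1}$ and $\zeta^0$ vanish, and that of $\zeta$ is $c':=b_1-\xi b_2-\rho c+\xi b_0$. Hence $f_\xi$ has no pole at $z=\rho$, nor at $1/\rho$ by symmetry. It is thus a real polynomial in $\lambda$ of degree at most $n$, and its value at $\lambda=0$ is $\rho^{-n}+\rho c'$. Since $|\xi|\leq1/3$, we have $|c|\leq5/3$ and $|c'|\leq10/3$. This gives $|\rho^nf_\xi(0)-1|\leq4\rho^n\leq4\eta$.

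On the unit circle, the first two terms of \eqref{f} add up to $2\re(z^{-n}D_\xi)$. Since $|\xi|\leq\min(\rho,1/3)$, we have $|c|+2|\xi|b_0\leq2b_0+\rho b_1\leq2\eta$. The modulus of the third term is therefore at most
$$2\eta\,|1+\rho\zeta|^2\leq4\eta\,|1+\rho\zeta|\leq6\eta\,|D_x(\zeta)|,$$
because $|1-x\zeta|\geq2/3$. This proves the lemma.

\end{document}
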